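\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Ech}{\mathcal{E}_{\mathrm{ch}}}
\newcommand{\eN}{e_{\mathrm N}}
\newcommand{\loss}{\operatorname{loss}}

\title{Nodal Chord Augmentation of Weighted Cycles:\\ Sharp Bounds for Algebraic Connectivity\\ without Discrepancy Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One extra link can raise the algebraic connectivity $\lambda_1$ of a ring network at most to the next Laplacian eigenvalue $\lambda_2$. Deng, Chang and Yang showed that a resistance-balanced chord attains the optimal gain up to relative error $O(\sqrt\delta)$ when the conductances are bounded and the resistance discrepancy $\delta\ge1/n$ is small. We place the chord at the two zeros of an eigenvector for $\lambda_2$, and prove an explicit quadratic error bound that holds on every weighted cycle. For conductances in $[1,\kappa]$ and chord conductance at least $C_\kappa/n$, the relative error is $O_\kappa(n^{-2})$, with no condition on $\delta$. This order is sharp. In the same setting, for large $n$ and $\lambda_1<\lambda_2$, an explicit set of $O_\kappa(n)$ chords contains every exact optimum. We also determine the accuracy of the resistance-balanced rule. For small $\delta$ and a chord that is not too weak, its error is $O(\delta^2)$. For i.i.d.\ resistances of finite positive variance and fixed chord conductance, $n$ times its error converges in law to an explicit multiple of $\chi_1^2$. Under bounded conductances alone, its error need not tend to zero.
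\end{abstract}

\textbf{Keywords}: Weighted cycles; algebraic connectivity; edge augmentation; nodal domains; eigenvalue interlacing; candidate screening.

\section{Introduction}

Agents that run a linear consensus protocol approach agreement at a rate given by the algebraic connectivity of their communication graph~\cite{Fiedler,OFM}. On a ring this rate is small, and the simplest remedy is one additional link. We study where to put that link when the edges of the ring have unequal conductances.

By interlacing, the gain from one chord is at most $\gamma=\lambda_2-\lambda_1$. On a nearly uniform cycle $\gamma$ is much smaller than $\lambda_1$, so an informative error bound has to be proportional to $\gamma$. Deng, Chang and Yang~\cite[Theorem~4.8]{DCY} proved such a bound, and it is the best one we know for this problem. Their rule maximizes the jump of the Fiedler vector among chords that split the total resistance almost evenly. If the conductances lie in $[1,\kappa]$, the chord is at least comparable in strength to a cycle edge, and the resistance discrepancy $\delta$ is small, the relative error is $O(\sqrt\delta)$. This bound is never below order $n^{-1/2}$. For bounded i.i.d.\ conductances their estimates give $O((\log n/n)^{1/4})$.

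For general graphs, adding $k$ edges optimally is NP-hard~\cite{Mosk}. Available tools include the greedy Fiedler rule~\cite{GB}, a bisection search for the best single edge~\cite{Kim}, and a constant-factor approximation that uses $O(k)$ edges~\cite{YB}. P\'erez and Shen~\cite{PS} showed that on the unweighted cycle any fixed number $k\ge2$ of chords can come within $O(n^{-3})$ of the interlacing bound. They solve a problem on the continuous circle and round the solution to vertices, as we do. The one-chord question does not arise there, because $\gamma=0$.

Our approach has three parts.
\begin{itemize}[leftmargin=1.5em]
\item \emph{Placement.} The chord joins the two zeros of an eigenvector for $\lambda_2$.
\item \emph{Theory.} An ideal chord between these zeros gains exactly $\gamma$ once its conductance passes a threshold. We bound the threshold by a multiple of $\gamma$ and show that rounding to vertices has only a quadratic cost.
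\item \emph{Screening.} The resulting bound is accurate enough to confine the exact optimum and to measure the error of other rules.
\end{itemize}
The placement idea is classical. Supporting a structure at the nodes of a higher mode goes back to Courant's maximum--minimum principle~\cite{CH}, and \AA kesson and Olhoff~\cite{AO} studied the finite support stiffness that suffices for beams. Related principles are known for edges joining equal eigenvector entries~\cite{Merris} and for gluing points of metric graphs~\cite{BL,BKKM}. What we add is the quantitative theory for arbitrary conductances. The resistance-arclength interpolation and the two-mode secular calculation are taken from~\cite{DCY}.

The contributions are as follows.
\begin{enumerate}[leftmargin=1.6em]
\item Theorem~\ref{thm:main} is an explicit error bound for every weighted cycle and every chord conductance $w>0$. For conductances in $[1,\kappa]$ and $w\ge C_\kappa/n$, it removes the discrepancy hypothesis and replaces $\sqrt\delta$ by the sharp order $n^{-2}$. For odd $k$, nodal placement also extends the $O(n^{-3})$ bound of~\cite{PS} to conductances in $[1,\kappa]$.
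\item Under the same bounds on the conductances and on $w$, with $\gamma>0$ and $n$ large, Theorem~\ref{thm:screen} gives $O_\kappa(n)$ candidates that include every optimal chord.
\item Theorem~\ref{thm:balanced} improves the small-discrepancy bound for the rule of~\cite{DCY} itself from $\sqrt\delta$ to $\delta^2$, with no bound on the conductance ratio. It also gives the limit law of the error for i.i.d.\ resistances of finite positive variance, and shows that the error can stay bounded away from zero when $\delta$ does.
\end{enumerate}

\textbf{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:alg} treats nodal chords, Section~\ref{sec:screen} treats screening rules, and Section~\ref{sec:concl} concludes. Auxiliary lemmas are in Appendix~\ref{app:aux}, and the main statements are proved in Appendix~\ref{app:proofs}.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

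\subsection{Weighted cycles and resistance arclength}

Consider a cycle on the vertices $0,\dots,n-1$, with $n\ge4$. The edge $\{i,i+1\}$ has conductance $c_i>0$ and resistance $r_i=1/c_i$, with indices modulo $n$. The Laplacian $L$ has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenvectors $u_0,u_1,\dots$. Put $s_i=\sum_{j<i}r_j$, $S=s_n$, $r_{\max}=\max_ir_i$, and
\[
\eta=\frac{r_{\max}}S,\qquad
\delta=\eta+\max_{p,\ 1\le\ell\le n}\Bigl|\frac1S\sum_{j=0}^{\ell-1}r_{p+j}-\frac\ell n\Bigr|,\qquad
\Lambda=nS\lambda_2 .
\]
These three quantities are unchanged when all conductances are rescaled. The discrepancy $\delta$ is the parameter $\delta_n$ of~\cite{DCY}, and $\delta\ge\eta\ge1/n$. On a long uniform cycle $\Lambda\approx4\pi^2$.

Place vertex $i$ at the point $s_i$ of the circle $\Gamma=\mathbb R/S\mathbb Z$, whose distance is denoted by $d_R$. We identify a vector $x\in\mathbb R^n$ with its piecewise linear interpolant on $\Gamma$. For Lipschitz functions on $\Gamma$ write
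\[
E(f,g)=\int_\Gamma f'g'\,ds,\qquad \langle f,g\rangle=\sum_if(s_i)g(s_i),
\]
together with $E(f)=E(f,f)$, $\|f\|^2=\langle f,f\rangle$ and $\|f\|_1=\sum_i|f(s_i)|$. For a vector $x$ we have $E(x,g)=\langle Lx,g\rangle$. Among functions with given vertex values, the interpolant is the unique minimizer of $E$.

\subsection{Problem statement}

Let $\Ech$ be the set of pairs of distinct nonadjacent vertices. For $e=\{p,q\}\in\Ech$ and $w>0$, let $L_e(w)$ be the Laplacian with quadratic form $x^\top Lx+w(x_p-x_q)^2$. Define
\[
\Delta_e=\lambda_1(L_e(w))-\lambda_1,\qquad
\Delta^\star=\max_{e\in\Ech}\Delta_e,\qquad
\gamma=\lambda_2-\lambda_1,\qquad
\beta_j(e)=u_{j,p}-u_{j,q}.
\]
Interlacing gives $0\le\Delta_e\le\gamma$. The \emph{deficit} and the \emph{relative loss} of $e$ are
\[
d_e=\gamma-\Delta_e,\qquad \loss(e)=1-\Delta_e/\Delta^\star,
\]
with $\loss(e)=0$ if $\Delta^\star=0$. Since $\Delta^\star\le\gamma$, a bound $d_e\le\epsilon\gamma$ implies both $\Delta^\star-\Delta_e\le\epsilon\gamma$ and $\loss(e)\le\epsilon$.

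\begin{problem}
Find an explicit chord whose deficit is a small fraction of $\gamma$, without assuming that resistance is spread evenly around the cycle, and determine the best possible order of that fraction.
\end{problem}

\section{Algebraic Connectivity}\label{sec:alg}

\subsection{The nodal chord and its threshold conductance}

By Lemma~\ref{lem:nodal}, the function $u_2$ has exactly two zeros $z_0,z_1$ on $\Gamma$. For a chord $e=\{p,q\}$ let
\[
\varepsilon(e)=d_R(s_p,z_0)+d_R(s_q,z_1),
\]
with the endpoints labeled so that this sum is smallest.

\begin{definition}[Nodal chord]
The nodal chord $\eN$ joins a vertex nearest to $z_0$ to a vertex nearest to $z_1$. If these vertices are equal or adjacent, $\eN$ is an arbitrary element of $\Ech$.
\end{definition}

The first result says that a link of finite conductance attached exactly at the zeros would gain all of $\gamma$.

\begin{proposition}[Threshold conductance]\label{prop:threshold}
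For every weighted cycle there is a number $w_*$ with
\[
0\le w_*\le\min\Bigl\{4n\Lambda\gamma,\ \frac{\Lambda^2}{2S}\Bigr\}
\]
such that
\begin{equation}\label{eq:threshold}
x^\top Lx+w_*\bigl(x(z_0)-x(z_1)\bigr)^2\ge\lambda_2\|x\|^2\qquad\text{for all }x\perp\one .
\end{equation}
\end{proposition}

\subsection{Deterministic theory}

\begin{theorem}[Near-optimal chord selection on every weighted cycle]\label{thm:main}
For all positive conductances, all $e\in\Ech$ and all $w>0$,
\begin{equation}\label{eq:mainA}
d_e\le\gamma\,\Lambda^3\Bigl(\frac{\varepsilon(e)+1/w}{S}\Bigr)^2 .
\end{equation}
If $w\ge\Lambda^2/S$, then also
\begin{equation}\label{eq:mainB}
d_e\le2\gamma\,\Lambda^3\Bigl(\frac{\varepsilon(e)}S\Bigr)^2 .
\end{equation}
For $e=\eN$, both bounds hold with $r_{\max}$ in place of $\varepsilon(e)$.
\end{theorem}

\begin{corollary}[Bounded conductances]\label{cor:bounded}
Let $1\le c_i\le\kappa$ for all $i$, put $K=4\pi^2\kappa$, and let $w\ge K^2/n$. Then
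\[
0\le\Delta^\star-\Delta_{\eN}\le d_{\eN}\le\frac{2K^3}{n^2}\,\gamma,
\qquad \loss(\eN)\le\frac{2K^3}{n^2}.
\]
\end{corollary}

Theorem~4.8 of~\cite{DCY} assumes in addition that $\delta$ is small and that $w$ is bounded below by a constant, and it has $\sqrt\delta$ in place of $n^{-2}$. Our numerical constants are not optimized: on a nearly uniform cycle, the bound for $\eN$ is informative once $n$ exceeds about $350$. The exponents, however, cannot be improved.

\begin{proposition}[Sharpness]\label{prop:sharp}\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every $\kappa>1$, $w>0$ and even $n\ge6$, there is a cycle with $1\le c_i\le\kappa$ and $\gamma>0$ on which every chord has $d_e\ge\gamma/n^2$, and $\Delta^\star-\Delta_{\eN}\ge\gamma/n^2$.
\item In \eqref{eq:mainA}, the factor $\Lambda^3$ cannot be replaced by $C\Lambda^a$ for any constants $C$ and $a<3$.
\end{enumerate}
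\end{proposition}

\subsection{Probabilistic chord selection}

For resistances in random order, it is enough that no single edge carries a fixed share of the total.

\begin{corollary}[Arbitrary resistances in random order]\label{cor:random}
Assign $n\ge9$ given positive resistances to the edges in uniformly random order, and suppose that $1/w\le C_wS/n$. With probability at least $1-648\eta$,
\[
d_{\eN}\le648^3(1+C_w)^2\eta^2\gamma .
\]
\end{corollary}

This applies to i.i.d.\ resistances after conditioning on their unordered values. For fixed $C_w$, it follows that $\loss(\eN)\to0$ in probability whenever $\eta\to0$ in probability, even if the law depends on $n$ and the conductance ratio is unbounded.

\subsection{An odd number of chords}

No set of $k$ chords can raise the algebraic connectivity above $\lambda_{k+1}$.

\begin{proposition}[Nodal star]\label{prop:multi}
Let $k\le n-2$ be odd. On every weighted cycle one can add at most $k$ distinct chords of conductance $w$ so that the new algebraic connectivity $\mu$ satisfies
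\[
0\le\lambda_{k+1}-\mu\le n\lambda_{k+1}^2\Bigl(\frac32r_{\max}+\frac1w\Bigr).
\]
If $1\le c_i\le\kappa$ and $w\ge1$, the right-hand side is $O(\kappa^2k^4n^{-3})$.
\end{proposition}

For unit conductances, the order $n^{-3}$ is due to P\'erez and Shen~\cite[Theorem~2.1]{PS}, whose result also covers even $k$.

\section{Screening Rules}\label{sec:screen}

\subsection{Screening without loss}

\begin{theorem}[A linear candidate set containing every optimum]\label{thm:screen}
Assume the hypotheses of Corollary~\ref{cor:bounded}, $\gamma>0$ and $n\ge n_0(\kappa)$. Every chord with $\Delta_e=\Delta^\star$ belongs to
\[
\mathcal N=\Bigl\{e\in\Ech:\ |\beta_2(e)|\le\frac{2K^{3/2}}n\,|\beta_1(e)|\Bigr\},
\]
and $|\mathcal N|\le C_\kappa n$.
\end{theorem}

\subsection{The accuracy of resistance-balanced selection}

For $\zeta\ge r_{\max}$, let $\widehat e$ maximize $|\beta_1|$ over
\[
\mathcal A_\zeta=\bigl\{\{p,q\}\in\Ech:\ |d_R(s_p,s_q)-S/2|\le\zeta\bigr\}.
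\]
For $\zeta\le S/8$ this is the rule analyzed in~\cite{DCY}. For $\zeta=S/2$ it is the Fiedler rule of~\cite{GB}.

\begin{theorem}[Sharp error of the resistance-balanced rule]\label{thm:balanced}
The following statements hold for every choice of $\zeta\ge r_{\max}$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item There are absolute constants $\delta_0,C>0$ such that $d_{\widehat e}\le C\delta^2\gamma$ whenever $\delta\le\delta_0$ and $wS\ge1600$.
\item Let $w>0$ be fixed, and let the $r_i$ be i.i.d.\ with a fixed law on $(0,\infty)$ of finite positive variance. As $n\to\infty$,
\[
n\,\loss(\widehat e)\ \xrightarrow{\ d\ }\ \Bigl(\frac{\pi^2}{24}+\frac1{32}\Bigr)\frac{\operatorname{Var}r_0}{(\mathbb Er_0)^2}\,\chi_1^2,
\]
whereas $n\,\loss(\eN)\to0$ in probability.
\item For every $\kappa>1$ and fixed $w>0$, there is a sequence of cycles with $1\le c_i\le\kappa$ and $n\to\infty$ along which $\liminf\loss(\widehat e)>0$.
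\end{enumerate}
\end{theorem}

In part~(ii) we have $\delta=O_{\mathbb P}(n^{-1/2})$, so the exponent $2$ in part~(i) is optimal.

\begin{remark}[Comparison with reported experiments]
For conductances uniform on $[1,100]$, the limit law in part~(ii) has mean about $1.60$. Table~2 of~\cite{DCY} reports the mean performance of the Fiedler rule under a twelve-mode approximation of the gain. The corresponding losses, multiplied by $n$, are $1.24$, $1.36$, $1.50$ and $1.52$ for $n=200,400,600,800$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The zeros of $u_2$ locate a good chord whether or not resistance is spread evenly around the cycle. For conductances in $[1,\kappa]$ and $w\ge C_\kappa/n$, the nodal chord misses the interlacing bound by a fraction $O_\kappa(n^{-2})$ of $\gamma$, and no placement achieves a better order in the worst case. When the discrepancy is small, resistance-balanced selection works because its endpoints fall within $O(\delta S)$ of these zeros. We have not treated network coherence, and we leave open the optimal placement of an even number of chords on a weighted cycle.

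\appendix
\section{Auxiliary results}\label{app:aux}

\subsection{Currents, nodal arcs and two-mode bounds}

\begin{lemma}[Edge currents]\label{lem:current}
Let $x$ be a unit eigenvector, with eigenvalue $\mu>0$, of the Laplacian of a graph with $n$ vertices and conductances $a_{ij}$. Then $a_{ij}|x_i-x_j|\le\mu\sqrt n/2$ on every edge.
\end{lemma}

\begin{proof}
Suppose $x_i>x_j$, and sum the eigenvalue equation over $U=\{l:x_l\ge x_i\}$. The currents leaving $U$ are nonnegative. Since $x\perp\one$, their total is $\mu\sum_{l\in U}x_l\le\mu\|x\|_1/2\le\mu\sqrt n/2$.
\end{proof}

On a cycle edge, the current equals the absolute slope of the interpolant.

The next lemma uses three classical devices: Courant's nodal argument, Lyapunov's inequality and the ground-state substitution.

\begin{lemma}[Nodal arcs]\label{lem:nodal}
Let $j\ge2$ be even, $u=u_j$, $\lambda=\lambda_j$, and $Q(f,g)=E(f,g)-\lambda\langle f,g\rangle$. Then $u$ has at least $2$ and at most $j$ zeros on $\Gamma$, and near each zero it is affine with nonzero slope.

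Let $I$ be an open arc between consecutive zeros, with length $\ell$ and $n_I$ vertices. Let $u_I$ equal $|u|$ on $I$ and $0$ elsewhere. Then
\begin{equation}\label{eq:lyap}
\frac1\ell\le\frac{\lambda n_I}4,\qquad \|u_I\|^2\le\frac{\lambda\ell}4\|u_I\|_1^2 .
\end{equation}
Every continuous piecewise linear $g$ that vanishes outside $I$ satisfies $Q(g)\ge0$. If also $\langle g,\one\rangle=0$, then
\begin{equation}\label{eq:poincare}
\|g\|^2\le n\ell\,Q(g).
\end{equation}
\end{lemma}

\begin{proof}
The slope of $u$ jumps by $-\lambda u(s_i)$ at $s_i$. Hence $u$ is affine near a zero, and a vanishing slope there would propagate to give $u\equiv0$. The same holds for every eigenvector. The number of zeros is therefore finite and even, and it is positive because $u\perp\one$. Each nodal arc $I$ contains a vertex, $u_I$ is concave on $I$, and $Q(u_I)=\pm Q(u,u_I)=0$.

Suppose there are at least $j+2$ nodal arcs. Some nontrivial combination $g$ of $j+1$ of the functions $u_I$ is orthogonal to $u_0,\dots,u_{j-1}$. Its vector $x\ne0$ of vertex values satisfies
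\[
\lambda\|x\|^2\le E(x)\le E(g)=\lambda\|x\|^2 .
\]
So $x$ is an eigenvector and $g$ is its interpolant. This is impossible, since $g$ vanishes on an arc. By parity there are at most $j$ zeros.

As $u_I$ vanishes at both ends of $I$, we have $\max u_I^2\le\ell E(u_I)/4=\lambda\ell\|u_I\|^2/4$. Combining this with $\|u_I\|^2\le n_I\max u_I^2$ and with $\|u_I\|^2\le\|u_I\|_1\max u_I$ gives \eqref{eq:lyap}.

Assume $u>0$ on $I$ and write $g=u\varphi$ there. The function $\varphi$ is Lipschitz, being constant near each end of $I$. From $(g')^2=u'(u\varphi^2)'+u^2(\varphi')^2$ we get $Q(g)=\int_Iu^2(\varphi')^2\ge0$. For $s<t$ in $I$, concavity bounds $u$ below by its secant, so
\[
\int_s^tu^{-2}\le\frac{t-s}{u(s)u(t)}.
\]
By Cauchy--Schwarz,
\[
|g(s)u(t)-g(t)u(s)|=u(s)u(t)|\varphi(s)-\varphi(t)|\le\bigl(u(s)u(t)\,\ell Q(g)\bigr)^{1/2}.
\]
If $\langle g,\one\rangle=0$, summing over the vertices $t\in I$ gives
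\[
|g(s)|\,\|u_I\|_1\le\bigl(u(s)\,\ell Q(g)\,n\|u_I\|_1\bigr)^{1/2}.
\]
Squaring and summing over the vertices $s\in I$ gives \eqref{eq:poincare}.
\end{proof}

The second inequality below comes from the calculation in~\cite[Theorem~4.5]{DCY}.

\begin{lemma}[Two-mode bounds]\label{lem:two}
Every chord satisfies $\gamma\beta_2^2\le d_e(\beta_1^2+\beta_2^2)$. If $\lambda_2<\lambda_3$, then
\[
d_e(\beta_1^2+\beta_2^2)\le\gamma\beta_2^2+d_e\gamma T,\qquad T=\frac1w+\frac{S}{4(1-\lambda_2/\lambda_3)} .
\]
\end{lemma}

\begin{proof}
For the first bound, use the test vector $\beta_2u_1-\beta_1u_2$, which has no jump across $e$. The second is trivial if $d_e=0$. It also holds if $d_e=\gamma>0$, since then $\beta_1=0$. Otherwise $\mu=\lambda_2-d_e$ is an eigenvalue of $L_e(w)$ but not of $L$, and the secular equation reads
\[
\frac{\beta_1^2}{\gamma-d_e}-\frac{\beta_2^2}{d_e}=\frac1w+\sum_{j\ge3}\frac{\beta_j^2}{\lambda_j-\mu}.
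\]
The right-hand side is at most $T$, because $\sum_{j\ge1}\beta_j^2/\lambda_j$ is an effective resistance on the cycle and so is at most $S/4$. Now multiply by $d_e(\gamma-d_e)$.
\end{proof}

\subsection{The first two modes under small discrepancy}

In this subsection $\delta\le\delta_0$ for a small absolute constant $\delta_0$, and all implied constants are absolute. We use the angle $\theta=2\pi s/S$. Let $\nu$ give mass $2\pi/n$ to each vertex, and put $\sigma=\nu-d\theta$. Then $\sigma$ has total mass zero, and $\sigma(I)=O(\delta)$ for every arc $I$. Integration by parts gives
\begin{equation}\label{eq:bv}
\Bigl|\int_Ig\,d\sigma\Bigr|\le C\delta\bigl(\sup|g|+\operatorname{TV}(g)\bigr),
\end{equation}
where $\operatorname{TV}$ is total variation. Set $\omega_j=nS\lambda_j/(4\pi^2)$ and $f_j=\sqrt{n/2}\,u_j$. Derivatives at vertices are taken from the right.

\begin{lemma}[Approximation of values and slopes]\label{lem:c1}
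We have $\omega_1,\omega_2=1+O(\delta)$ and $\omega_3=4+O(\delta)$. For a suitable phase $\phi$ and sign of $u_2$,
\[
f_1=\cos(\theta-\phi)+g_1,\qquad f_2=\sin(\theta-\phi)+g_2,\qquad \sup|g_j|+\sup|g_j'|=O(\delta).
\]
Moreover,
\begin{equation}\label{eq:phase}
\int\exp(2\mathrm i\theta)\,d\sigma=\pi(\omega_2-\omega_1)\exp(2\mathrm i\phi)+O(\delta^2).
\end{equation}
\end{lemma}

\begin{proof}
Since interpolation minimizes energy, the $\omega_j$ are the min--max values of $\int(f')^2d\theta/\int f^2d\nu$ over periodic $H^1$ functions. Integration by parts gives $|\int f^2d\sigma|\le C\delta\|f\|_{L^2}\|f'\|_{L^2}$. Let $R$ be the same quotient with $d\theta$ in place of $d\nu$. The quotient for $\nu$ is at least $R/(1+C\delta\sqrt R)$, which increases with $R$. It is at most $R/(1-2C\delta)$ when $R\le4$. The min--max values of $R$ begin with $0,1,1,4$, and the eigenvalue estimates follow.

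For $j=1,2$, Lemma~\ref{lem:current} gives $f_j'=O(1)$, and hence $f_j=O(1)$. As measures,
\begin{equation}\label{eq:ode}
f_j''+f_j=-f_j\tau_j,\qquad \tau_j=\omega_j\sigma+(\omega_j-1)\,d\theta .
\end{equation}
On $[0,2\pi)$, therefore, $f_j$ differs from a combination of $\cos\theta$ and $\sin\theta$ by
\[
-\int_{(0,\theta]}\sin(\theta-t)f_j(t)\,d\tau_j(t).
\]
By \eqref{eq:bv}, this term and its derivative are $O(\delta)$. The relations $\int f_j^2d\nu=\pi$ and $\int f_1f_2\,d\nu=0$ show that the two coefficient vectors are orthonormal up to $O(\delta)$. This gives the stated form of $f_1$ and $f_2$.

Rotate so that $\phi=0$. By \eqref{eq:ode}, $f_j\tau_j$ annihilates $\cos\theta$ and $\sin\theta$. Using \eqref{eq:bv} for the terms containing $g_j$, we see that each of
\[
\pi(\omega_1-1)+\int\cos^2\theta\,d\sigma,\qquad
\pi(\omega_2-1)+\int\sin^2\theta\,d\sigma,\qquad
\int\sin2\theta\,d\sigma
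\]
is $O(\delta^2)$. This proves \eqref{eq:phase}.
\end{proof}

Let $h$ be the $\pi$-periodic function equal to $\pi/2-\theta$ on $(0,\pi]$. Its Fourier series is $\sum_{j\ge1}j^{-1}\sin2j\theta$. Hence
\begin{equation}\label{eq:Psi}
\Psi(\theta):=h(\theta)\cos2\theta-\tfrac14\sin2\theta
\quad\text{has Fourier series}\quad\sum_{j\ge2}\frac{j}{j^2-1}\sin2j\theta .
\end{equation}
Put $\xi=\delta^2+\sup_{|I|\le\delta}|\sigma(I)|$, where $I$ ranges over arcs. An arc inside the longest edge shows that $\xi\ge\eta$.

\begin{lemma}[Location of the resistance-balanced chord]\label{lem:location}
For every $\zeta\ge r_{\max}$, the chord $\widehat e$ satisfies $\varepsilon(\widehat e)=O(\delta S)$, $\beta_1^2=(8+O(\delta))/n$, and
\begin{equation}\label{eq:ratio}
\frac{\beta_2}{\beta_1}=\frac1{2\pi}\int\Psi(\theta-\phi)\,d\sigma+O\bigl(\sqrt{\delta\xi}\bigr)=O(\delta).
\end{equation}
\end{lemma}

\begin{proof}
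Rotate so that $\phi=0$.

\emph{Step 1: rough location.} Let the endpoints of $\widehat e$ have angles $x$ and $\pi+y$, where $|x|,|y|\le\pi$ and $f_1(x)\ge f_1(\pi+y)$. The vertices nearest to $0$ and $\pi$ form a chord in $\mathcal A_\zeta$. Comparing with it and using $g_1'=O(\delta)$ gives
\[
2-\cos x-\cos y\le C\delta(|x|+|y|)+C\delta^2 .
\]
Thus $x,y=O(\delta)$. The function $f_2$ changes sign within $O(\delta)$ of $0$ and of $\pi$. The first two claims follow.

\emph{Step 2: fine location.} Write a pair of angles as $(m+t,\pi+m-t)$ with $m,t=O(\delta)$. The window condition is $|t|\le\pi\zeta/S$, which does not involve $m$. Since $g_1''=-g_1-f_1\tau_1$, the slope $g_1'$ varies by $O(\xi)$ on arcs of length $O(\delta)$. Therefore
\[
f_1(m+t)-f_1(\pi+m-t)=f_1(0)-f_1(\pi)-m^2-t^2+\alpha_-m+\alpha_+t+O(\delta\xi),
\]
where $\alpha_\pm=f_1'(0)\pm f_1'(\pi)=O(\delta)$.

Let $(\widehat m,\widehat t)$ describe $\widehat e$. Starting from $(\alpha_-/2,\widehat t)$, move $t$ toward $0$ by $\min\{|\widehat t|,\pi\eta\}$, and round both endpoints to nearest vertices. The result is a chord in $\mathcal A_\zeta$ within $O(\eta)$ of the starting pair. Maximality of $\widehat e$ now gives $(\widehat m-\alpha_-/2)^2=O(\delta\xi)$.

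The jump of $f_2$ across $\widehat e$ is $2\widehat m+f_2(0)-f_2(\pi)+O(\delta^2)$, and that of $f_1$ is $2+O(\delta)$. Hence
\[
\frac{\beta_2}{\beta_1}=\frac Y2+O\bigl(\sqrt{\delta\xi}\bigr),\qquad Y=f_1'(0)-f_1'(\pi)+f_2(0)-f_2(\pi).
\]

\emph{Step 3: evaluation of $Y$.} Put $G=(f_1'+f_2)\cos\theta+(f_1-f_2')\sin\theta$. Then $Y=G(0)+G(\pi)$, and \eqref{eq:ode} gives $dG=-f_1\cos\theta\,d\tau_1+f_2\sin\theta\,d\tau_2$. Integrating by parts on $(0,\pi]$ and $(\pi,2\pi]$,
\[
\pi Y=\int G\,d\theta-\int h\,dG .
\]
Since $h$ is odd almost everywhere, $\int h\cos^2\theta\,d\theta=\int h\sin^2\theta\,d\theta=0$. By \eqref{eq:bv},
\[
-\int h\,dG=\int h\cos2\theta\,d\sigma+O(\delta^2).
\]
Next, using $\int f_1f_2\,d\nu=0$,
\[
\int G\,d\theta=2\int(f_1\sin\theta+f_2\cos\theta)\,d\theta
=2\int f_1f_2\,d\theta+O(\delta^2)=-\int\sin2\theta\,d\sigma+O(\delta^2).
\]
Finally, $\int\sin2\theta\,d\sigma=O(\delta^2)$ by \eqref{eq:phase}. So $\pi Y=\int\Psi\,d\sigma+O(\delta^2)$, which proves \eqref{eq:ratio}.
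\end{proof}

\section{Proofs of main-text statements}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:threshold}}

Apply Lemma~\ref{lem:nodal} with $u=u_2$ and $\lambda=\lambda_2$. Let $\ell_\pm$ be the lengths of the two nodal arcs, $u_\pm=\max\{\pm u,0\}$, and $a_j=|u'(z_j)|>0$. By \eqref{eq:lyap},
\begin{equation}\label{eq:arcs}
\frac4S\le\frac1{\ell_+}+\frac1{\ell_-}\le\frac{n\lambda}4,\qquad\text{so that}\quad\Lambda\ge16 .
\end{equation}

\emph{Step 1: the inequality.} Let $\mathcal H$ be the finite-dimensional space of continuous functions that are affine between consecutive points of $\{s_i\}\cup\{z_0,z_1\}$. Integration by parts on a nodal arc gives
\[
Q(u_\pm,f)=-a_0f(z_0)-a_1f(z_1).
\]
Thus both $u_+$ and $u_-$ belong to, and are $Q$-orthogonal to, the hyperplane
\[
X=\{f\in\mathcal H:\ a_0f(z_0)+a_1f(z_1)=0\}.
\]
Let $\mathcal D\subset X$ consist of the functions that vanish at $z_0$ and $z_1$ and have vertex sum zero on each nodal arc. By \eqref{eq:poincare},
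\begin{equation}\label{eq:coercive}
\|g\|^2\le nS\,Q(g)\qquad(g\in\mathcal D).
\end{equation}
Let $f_0\in X$ be affine on each nodal arc, with $f_0(z_0)-f_0(z_1)=1$. Its range is an interval of length $1$ containing $0$. We have $E(f_0)\le n\lambda/4$ by \eqref{eq:arcs}, and $E(f_0,\cdot)=0$ on $\mathcal D$.

By \eqref{eq:coercive}, there is a unique $g\in\mathcal D$ such that $\psi=f_0+g$ is $Q$-orthogonal to $\mathcal D$. Put $A=Q(g)$ and $w_*=\max\{0,-Q(\psi)\}$. Orthogonality gives $Q(\psi)=Q(f_0)-A$, and
\begin{equation}\label{eq:A}
A=\lambda\langle f_0,g\rangle,\qquad w_*\le A+n\lambda .
\end{equation}

Any $f\in X$ can be written as $t\psi+\widetilde g$ plus a combination of $u_+$ and $u_-$, where $t=f(z_0)-f(z_1)$ and $\widetilde g\in\mathcal D$. Hence $Q(f)=t^2Q(\psi)+Q(\widetilde g)\ge-w_*t^2$. Given $x\perp\one$, choose the constant $c$ with $x+c\in X$. Then
\[
Q(x)=Q(x+c)+n\lambda c^2\ge-w_*\bigl(x(z_0)-x(z_1)\bigr)^2,
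\]
which is \eqref{eq:threshold}.

\emph{Step 2: the bound $w_*\le\Lambda^2/(2S)$.} Since $g$ has sum zero and the range of $f_0$ has length $1$,
\begin{equation}\label{eq:f0g}
|\langle f_0,g\rangle|\le\tfrac12\sqrt n\,\|g\|\le\tfrac12n\sqrt{SA}.
\end{equation}
With \eqref{eq:A} this gives $A\le n\lambda\Lambda/4$. As $\Lambda\ge16$, we get $w_*\le n\lambda(1+\Lambda/4)\le\Lambda^2/(2S)$.

\emph{Step 3: the bound $w_*\le4n\Lambda\gamma$.} Let $\bar f=\langle f,\one\rangle/n$. The form
\[
Q_1(f)=E(f)-\lambda_1\|f-\bar f\|^2
\]
is nonnegative on $\mathcal H$. Put $y=nS\gamma$, so that $\lambda y=\Lambda\gamma$. We have
\[
Q_1(f_0)\le\frac{n\lambda}4,\qquad Q_1(g)=A+\gamma\|g\|^2\le(1+y)A,\qquad Q_1(f_0,g)=-\lambda_1\langle f_0,g\rangle .
\]
Cauchy--Schwarz for $Q_1$, together with \eqref{eq:f0g} and $\gamma\le\lambda$, yields
\[
A=\lambda_1\langle f_0,g\rangle+\gamma\langle f_0,g\rangle\le\tfrac12\sqrt{n\lambda A}\,\bigl(\sqrt{1+y}+\sqrt y\bigr).
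\]
Hence $A\le n\lambda(\frac12+y)$. If $y\ge1$, then \eqref{eq:A} gives $w_*\le\frac52n\lambda y=\frac52n\Lambda\gamma$.

If $y<1$, then $\|g\|^2\le nSA\le\frac32n\Lambda$. The function
\[
\widetilde\psi=f_0+g-\frac{\langle f_0,\one\rangle}{\|u_+\|_1}\,u_+
\]
has sum zero, and $Q(\widetilde\psi)=Q(\psi)$. By \eqref{eq:lyap} and $\Lambda\ge16$,
\[
\|\widetilde\psi\|\le\sqrt n+\sqrt{\tfrac32n\Lambda}+\tfrac12\sqrt{n\Lambda}\le2\sqrt{n\Lambda}.
\]
Now $0\le Q_1(\widetilde\psi)=Q(\psi)+\gamma\|\widetilde\psi\|^2$ gives $w_*\le4n\Lambda\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $x$ be a unit Fiedler vector of $L_e(w)$, with eigenvalue $\mu=\lambda_2-d_e$. Put
\[
b=x_p-x_q,\qquad t=x(z_0)-x(z_1),\qquad J=\lambda_2\sqrt n/2 .
\]
Lemma~\ref{lem:current}, applied to the augmented graph, gives $|b|\le J/w$ and $|x'|\le J$ on $\Gamma$. In particular $|t-b|\le J\varepsilon(e)$. Since $\mu=x^\top Lx+wb^2$, Proposition~\ref{prop:threshold} gives
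\[
d_e\le w_*t^2-wb^2,\qquad w_*J^2\le\gamma\Lambda^3/S^2 .
\]
The bound $|t|\le J(\varepsilon(e)+1/w)$ proves \eqref{eq:mainA}. If $w\ge\Lambda^2/S$, then $w\ge2w_*$, and $t^2\le2b^2+2(t-b)^2$ proves \eqref{eq:mainB}.

Each zero lies within $r_{\max}/2$ of a vertex, and $d_R(z_0,z_1)\ge4S/\Lambda$ by \eqref{eq:arcs}. If $\Lambda\eta<2$, the two nearest vertices are more than $r_{\max}$ apart. They then form an admissible chord with $\varepsilon\le r_{\max}$. If $\Lambda\eta\ge2$, then $\Lambda^3\eta^2\ge1$, and the claims for $\eN$ follow from $d_{\eN}\le\gamma$. \qed

\subsection{Proof of Corollary~\ref{cor:bounded}}

Comparison with the uniform cycle gives $\lambda_2\le4\kappa\sin^2(\pi/n)\le K/n^2$. Also $S\le n$ and $r_{\max}\le1$. Hence $\Lambda\le K$, $\Lambda\eta\le K/n$ and $\Lambda^2/S\le K^2/n$. Apply \eqref{eq:mainB}. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

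(i) Put $\theta_i=2\pi(i-\frac13)/n$ and $c_i=1+\epsilon(1+\cos(\theta_i+\theta_{i+1}))$, and let $\epsilon\downarrow0$ with $n$ fixed. At $\epsilon=0$, the eigenspace of $\lambda_1=\lambda_2<\lambda_3$ has the orthonormal basis $\sqrt{2/n}\,(\cos\theta_i)_i$, $\sqrt{2/n}\,(\sin\theta_i)_i$. In this basis the compression of $dL/d\epsilon$ is $4\sin^2(\pi/n)\operatorname{diag}(\frac12,\frac32)$. Hence $\gamma>0$ for small $\epsilon$, $\gamma\to0$, and $u_1,u_2$ converge up to sign to these two vectors in this order. Lemma~\ref{lem:two} gives
\[
\frac{d_{\{p,q\}}}\gamma\longrightarrow\cos^2\frac{\pi(p+q-2/3)}n .
\]
The least of these limits is $\sin^2(\pi/(3n))$, attained at $\{0,n/2+1\}$, and it exceeds $n^{-2}$. For small $\epsilon$ the nodal chord is $\{0,n/2\}$, whose limit is $\sin^2(2\pi/(3n))>2\sin^2(\pi/(3n))$. Both claims follow.

(ii) Take $n=6$, conductances $(1,1,c,1,1,c)$ and $w=1/(4c)$, and let $c\downarrow0$. Vectors that are even under $i\mapsto5-i$ give the eigenvalues $0,1,3$. Odd vectors give $1+2c$ and the eigenvalues of
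\[
\begin{pmatrix}1+2c&-\sqrt2\\-\sqrt2&2\end{pmatrix},
\]
which tend to $0$ and $3$. So $\lambda_2=1$, $\gamma\to1$, and $u_2$ is proportional to $(1,0,-1,-1,0,1)$. The chord $e=\{1,4\}$ has $\varepsilon(e)=0$. It adds $2w$ to the last entry of the matrix, whose smaller eigenvalue becomes $1-2c+O(c^2)$. Thus $d_e\sim2c$, while $\Lambda^a/(wS)^2$ has order $c^{4-a}$. \qed

\subsection{Proof of Corollary~\ref{cor:random}}

Take nine consecutive blocks of $m=\lfloor n/9\rfloor\ge n/18$ edges each. The resistance of a block has mean $mS/n\ge S/18$ and variance at most $(m/n)\sum_ir_i^2\le(m/n)\eta S^2$. By Chebyshev's inequality, it falls below half its mean with probability at most $72\eta$. So, with probability at least $1-648\eta$, all nine blocks have resistance at least $S/36$.

Group the blocks into three consecutive triples. For each triple take the function that rises linearly from $0$ to $1$ on the first block, equals $1$ on the second, returns linearly to $0$ on the third, and vanishes elsewhere. Each has $E\le72/S$ and squared norm at least $m+1\ge n/9$. The three functions are orthogonal for both forms, so min--max gives $\Lambda\le648$. Apply \eqref{eq:mainA} with $1/w\le C_wr_{\max}$. \qed

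\subsection{Proof of Proposition~\ref{prop:multi}}

By Lemma~\ref{lem:nodal}, $u_{k+1}$ has zeros $z_0,\dots,z_N$ with $N\le k$. Let $p_j$ be a vertex nearest to $z_j$. Join $p_0$ to each of these vertices that is neither equal nor adjacent to it. Interlacing gives $\mu\le\lambda_{k+1}$.

Let $x$ be a unit Fiedler vector of the new graph, and put $\rho=\frac32r_{\max}+1/w$. By Lemma~\ref{lem:current}, $|x(z_j)-x_{p_0}|\le\rho\mu\sqrt n/2$ for every $j$. Let $f$ be affine on each nodal arc and equal to $x$ at the zeros, and put $g=x-f$. Then $E(g)=E(x)-E(f)\le\mu$, and
\[
\|g\|\ge\|x-x_{p_0}\|-\|f-x_{p_0}\|\ge1-n\rho\mu/2 .
\]
Lemma~\ref{lem:nodal}, applied on each arc, gives $\mu\ge\lambda_{k+1}\|g\|^2\ge\lambda_{k+1}(1-n\rho\mu)$. This implies the bound. The last assertion follows from $\lambda_{k+1}\le\kappa\pi^2(k+1)^2/n^2$. \qed

\subsection{Proof of Theorem~\ref{thm:screen}}

For large $n$, an optimal chord has $d_e/\gamma\le2K^3/n^2\le\frac12$ by Corollary~\ref{cor:bounded}. Lemma~\ref{lem:two} then gives $\beta_2^2\le4K^3n^{-2}\beta_1^2$, so $e\in\mathcal N$.

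It remains to count $\mathcal N$. Below, $c,C>0$ depend only on $\kappa$. Let $U=\sqrt n\,u_2$, and let $\rho$ be graph distance on the cycle. We have $16/n^2\le\lambda_2\le K/n^2$. By Lemma~\ref{lem:current}, both $U$ and $\sqrt n\,u_1$ change by at most $C/n$ along an edge. Hence
\begin{equation}\label{eq:level}
|U_p-U_q|\le C\rho(p,q)/n^2\qquad\text{for }\{p,q\}\in\mathcal N .
\end{equation}
Since $|U|\le C$, $\sum_iU_i=0$ and $\sum_iU_i^2=n$, we have $\max U\ge c$ and $\min U\le-c$. Let $m_+$ and $m_-$ be vertices attaining these extremes. For some $\vartheta=\vartheta(\kappa)>0$, we have $\pm U\ge\vartheta$ within graph distance $\vartheta n$ of $m_\pm$. Let $j(p)$ be the graph distance from $p$ to $\{m_+,m_-\}$.

The vertices $m_\pm$ cut the cycle into two branches, and $U$ changes sign once on each. Label one branch $0,\dots,M$ from $m_+$ to $m_-$, so that $j(i)=\min\{i,M-i\}$. The currents $J_i=c_i(U_i-U_{i+1})$ satisfy $J_0\ge0$, $J_{M-1}\ge0$ and $J_i-J_{i-1}=\lambda_2U_i$. If $U_i\ge0$, then
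\[
J_i\ge\lambda_2(U_1+\dots+U_i)\ge c\,i/n^2.
\]
If $U_i<0$, summing from the other end gives $J_i\ge c(M-1-i)/n^2$. In both cases $U_i-U_{i+1}\ge c\min\{j(i),j(i+1)\}/n^2$. The function $j$ is concave and nonnegative on the branch. So, for vertices $p,p'$ that are $N$ steps apart along a branch,
\begin{equation}\label{eq:separate}
|U_p-U_{p'}|\ge\frac c{n^2}\sum_{l=1}^Nj(p)\Bigl(1-\frac lN\Bigr)=\frac{c\,j(p)(N-1)}{2n^2}.
\end{equation}

Label each $\{p,q\}\in\mathcal N$ so that $j(q)\le j(p)$. We claim that $\rho(p,q)\le Cj(p)$. This is clear if $j(p)>\vartheta n$. Otherwise $p$ and $q$ are close to the same extremal vertex, since \eqref{eq:level} gives $|U_p-U_q|<2\vartheta$ for large $n$. Then $\rho(p,q)\le2j(p)$. In particular $j(p)\ge1$.

Fix $q$ and a branch. Among the partners $p$ of $q$ on this branch, labeled as above, choose one with $j(p)$ largest. By \eqref{eq:level} and the claim, any other such partner $p'$ has $|U_p-U_{p'}|\le Cj(p)/n^2$. By \eqref{eq:separate}, $p'$ lies within $C$ steps of $p$. Summing over $q$ and the two branches gives $|\mathcal N|\le Cn$. \qed

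\subsection{Proof of Theorem~\ref{thm:balanced}}

(i) For small $\delta_0$, Lemma~\ref{lem:c1} gives $\Lambda=4\pi^2\omega_2\le40$, so $w\ge\Lambda^2/S$. Insert $\varepsilon(\widehat e)=O(\delta S)$ from Lemma~\ref{lem:location} into \eqref{eq:mainB}.

Under the hypotheses of~(i) we also have $\gamma=O(\delta/(nS))$, and $T=O(S)$ in Lemma~\ref{lem:two}. When $\gamma>0$, Lemmas~\ref{lem:two} and~\ref{lem:location} and Theorem~\ref{thm:main} therefore give
\begin{equation}\label{eq:lossratio}
\frac{d_{\widehat e}}\gamma=(1+O(\delta))\Bigl(\frac{\beta_2}{\beta_1}\Bigr)^2,\qquad
0\le1-\frac{\Delta^\star}\gamma\le\frac{d_{\eN}}\gamma=O(\eta^2).
\end{equation}

(ii) Put $v=\operatorname{Var}r_0/(\mathbb Er_0)^2$. By Donsker's theorem, the centered and normalized partial sums of the $r_i$ converge in law in $C[0,1]$ to Brownian motion. By Skorokhod's representation theorem we may assume that the convergence is almost sure; see~\cite{Bill} for both results. Then $S\to\infty$ and $\sqrt n\,\eta\to0$. Moreover $\sqrt n\,(y-s_{\lfloor ny\rfloor}/S)\to\sqrt v\,B(y)$ uniformly, where $B$ is a standard Brownian bridge. Since $\sigma([0,2\pi s_i/S))=2\pi(i/n-s_i/S)$ and $B$ is continuous,
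\[
\frac{\sqrt n}{2\pi}\,\sigma\bigl([0,2\pi y)\bigr)\longrightarrow\sqrt v\,B(y)\qquad\text{uniformly on }[0,1].
\]
In particular $\delta=O(n^{-1/2})$ and $\xi=o(n^{-1/2})$ almost surely. The error term in \eqref{eq:ratio} is thus $o(n^{-1/2})$, uniformly in $\zeta$.

The Gaussian variable $W=\int_0^1\exp(4\pi\mathrm iy)\,dB(y)$ is almost surely nonzero. By \eqref{eq:phase}, $\gamma>0$ for large $n$, and $\exp(2\mathrm i\phi)\to W/|W|$. Because $\Psi$ has bounded variation, integration by parts gives
\[
\frac{\sqrt n}{2\pi}\int\Psi(\theta-a)\,d\sigma\longrightarrow Z(a):=\sqrt v\int_0^1\Psi(2\pi y-a)\,dB(y)
\]
uniformly in $a$, where $Z$ is continuous and $\pi$-periodic. Hence $\sqrt n\,\beta_2/\beta_1\to Z(\frac12\arg W)$.

By \eqref{eq:Psi}, every translate of $\Psi$ is orthogonal to $1$, $\cos2\theta$ and $\sin2\theta$. The Gaussian process $Z$ is therefore independent of $W$, and each $Z(a)$ is centered with variance
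\[
\frac v2\sum_{j\ge2}\frac{j^2}{(j^2-1)^2}=\frac v8\sum_{j\ge2}\Bigl(\frac1{j-1}+\frac1{j+1}\Bigr)^2=v\Bigl(\frac{\pi^2}{24}+\frac1{32}\Bigr).
\]
So $Z(\frac12\arg W)$ has this same normal law. Both assertions now follow from \eqref{eq:lossratio} and $n\eta^2\to0$.

(iii) Fix a small $\epsilon>0$ with $(1+2\epsilon)/(1-2\epsilon)\le\kappa$. Define $\theta_i$ by
\[
\int_0^{\theta_i}\bigl(1+\epsilon(\cos2\theta+\sin4\theta)\bigr)\,d\theta=\frac{2\pi i}n .
\]
Take $r_i$ proportional to $\theta_{i+1}-\theta_i$, with $r_{\max}=1$. Then $1\le c_i\le\kappa$, and on every arc $\sigma$ differs from $\epsilon(\cos2\theta+\sin4\theta)\,d\theta$ by $O(1/n)$. For large $n$ we have $wS\ge1600$, $\delta=O(\epsilon)$ and $\eta\le\xi=O(\epsilon^2)$.

The left side of \eqref{eq:phase} is $\pi\epsilon+O(\epsilon^2)$. Hence $\gamma>0$ and $\phi=O(\epsilon)$ modulo $\pi$. By \eqref{eq:Psi} and \eqref{eq:ratio}, $\beta_2/\beta_1=\epsilon/3+O(\epsilon^{3/2})$. If $\epsilon$ is small enough, \eqref{eq:lossratio} gives $\loss(\widehat e)\ge\epsilon^2/10$ for all large $n$. \qed

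\end{document}
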